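# Certifying Data Learnability through the Kernel Learning Curve: Sharp Distribution-Free Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the learning curve (AULC) scores a feature subspace by integrating an in-sample kernel variation against the trace of the normalized Gram matrix. It was proposed as a measure of learnability, without a bound linking it to prediction error. We determine how much it guarantees. For responses in $[0,1]$ and any atomless input distribution on $\mathbb R^d$, an explicit predictor has risk
$$O\Big(\sqrt{\psi(n)\,\mathbb E[\mathrm{AULC}]}+\psi(n)\,d/n\Big),\qquad \psi(n)=\frac{\log^2 n}{\log\log n}.$$
No predictor can improve the first term by more than a constant factor. For large $n$ and each $\rho\in[n^{-1/4},1/16]$, we construct a distribution in dimension $O(\log n)$ with Bayes risk $\rho$ and expected AULC $O(\rho^2/\psi(n))$. In fixed dimension we obtain a first term free of $n$, whose leave-one-out version is sharp on fixed designs. Finally, on a uniform grid with a large fixed number $G$ of complexity levels, the smallest expected score compatible with Bayes risk at least $1/32$, over dimensions $d\le\sqrt n$, falls to $n^{-\Theta(1/\sqrt G)}$.

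## 1 Introduction

Feature subspaces are usually compared through the prediction error of a model fitted on each of them. Anonymous (2027) proposes to compare them through *data learnability* instead. A Gaussian kernel defines a local variation $\hat I$ of the response and an empirical complexity $C$, and the subspace receives the score
$$\mathrm{AULC}=\int_0^1\hat I(C)\,dC. \tag{1}$$
A small score is read as evidence that the response is easy to learn.

The available support for this reading is asymptotic. Proposition 2 of that paper shows that an insufficient subspace has a positive variation floor. It assumes a noiseless system, a design density bounded above and below, and a conditional variance bounded away from zero almost everywhere. The last condition already fails for that paper's piecewise benchmark when the switching variable is omitted, since all three branches vanish at $X^{(1)}=0$.

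We ask how small the AULC of unlearnable data can be. The difficulty is that $\hat I$ is not a prediction error. At small bandwidths, a sample is compared only with itself. At large bandwidths, a nearby crowd of well-behaved samples can take nearly all the kernel weight. An unpredictable sample may therefore be invisible along almost the whole curve.

This hiding has a cost: the kernel mass around the sample must keep growing, and it cannot exceed $n$. We quantify the cost and build examples that attain it. The contributions are:

- We prove a finite-sample, distribution-free risk bound for AULC, including its fitted linear correction. It requires only bounded responses and distinct inputs.
- We construct examples showing that its square root, its logarithmic factors, and the exponential form of its fixed-dimension constant are necessary.
- We show that a fixed complexity grid loses a power of $n$ in the worst case, and determine the exponent up to a constant factor for large uniform grids.

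## 2 Related Work

The closest selection criterion is the Delta test (Eirola et al., 2008), which is related to nearest-neighbor estimation of residual variance (Devroye et al., 2018). It is proportional to a leave-one-out error, so it certifies a risk directly. Kong & Valiant (2018) estimate learnability by linear models. Ashlagi et al. (2021) derive generalization bounds from average smoothness. Their local slope is a maximum over other points, so a crowd cannot dilute it. We know of no earlier risk bound in terms of Eq. 1.

Our predictor follows the energy-minimization principle of Zhu et al. (2003), and the link between graph cuts and leave-one-out error appears in Joachims (2003). Stability bounds for Laplacian methods depend on the spectral gap of a given graph (Belkin et al., 2004; Cortes et al., 2009). Here we need an estimate valid for every point configuration.

Classical consistency proofs bound the column sums of a weight matrix from above, with dimension-dependent constants (Stone, 1977; Devroye & Wagner, 1980). We bound them from below, at most scales, in any dimension. Telescoping logarithmic volume ratios across scales is an idea from metric embeddings (Fakcharoenphol et al., 2004). The quantity $nC$ is the spread of Willerton (2015), computed with squared distances.

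## 3 AULC as a Risk Certificate

Throughout, $n\ge16$, the inputs $X_1,\dots,X_n\in\mathbb R^d$ are distinct, and $Y_k\in[0,1]$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The function $\psi(x)=\log^2x/\log\log x$ is increasing for $x\ge16$.

### 3.1 Variation and Complexity

Index the bandwidth $h$ by the *scale* $u=\log(2h)$, and set
$$K_{kj}=\exp(-e^{-u}\|X_k-X_j\|^2),\qquad Z_k(u)=\sum_jK_{kj},\qquad W_{kj}=K_{kj}/Z_k.$$
The variation and complexity of Anonymous (2027) are
$$\hat I(u)=\min_{\beta\in\mathbb R^d}\frac1{2n}\sum_{k,i,j}W_{ki}W_{kj}\big[Y_i-Y_j-\beta^T(X_i-X_j)\big]^2,\qquad C(u)=\frac1n\sum_k\frac1{Z_k(u)}.$$
Each $Z_k$ increases strictly from $1$ to $n$. Let $\mu=-dC$, a measure on scales. The score $A=\mathrm{AULC}$ equals $\int\hat I\,d\mu$ plus the area of the constant extension of the curve to $[0,1/n]$.

For $2\le G<n$, define $u_g$ by $C(u_g)=g/G$ for $1\le g<G$. Let $A_G$ be the trapezoidal score on this grid, with that paper's endpoint conventions. Then
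$$G^{-1}\sum_g\hat I(u_g)\le A_G\le\max_g\hat I(u_g).$$

All results remain valid if the inputs are z-standardized. Standardizing a nonconstant response only increases the score, so the certificates remain valid too. The examples are stated for unscaled responses.

### 3.2 The Induced Predictor

We predict a missing response by the value that makes the area smallest, omitting scales at which the linear correction absorbs the query.

At scale $u$, write $n\hat I=Y^TMY$, and let $Y^TLY$ be the same expression with $\beta=0$. The symmetric matrices $M(u)$ and $L(u)$ depend only on the inputs. Put
$$\mathcal U_k=\{u:M_{kk}(u)\ge L_{kk}(u)/2\}.$$
Given a finite measure $\pi$ on scales, let $\hat Y_k$ be the projection onto $[0,1]$ of
$$\arg\min_{y\in\mathbb R}\int_{\mathcal U_k}\hat I\big(u;\ Y_k\text{ replaced by }y\big)\,d\pi(u). \tag{2}$$
If $\pi(\mathcal U_k)=0$, set $\hat Y_k=1/2$. We use $\pi=\mu$ for the area and $\pi=G^{-1}\sum_g\delta_{u_g}$ for the grid. In both cases $\hat Y_k$ does not depend on $Y_k$. The *leave-one-out error* is $n^{-1}\sum_k(Y_k-\hat Y_k)^2$.

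### 3.3 Theoretical Properties

The following results are proved in Appendix A.

**Proposition 1** (Area certificate). *For every dataset on which the area predictor has leave-one-out error $\rho>0$,*
$$A+\frac{\rho d}{n}\ \gtrsim\ \frac{\rho^2}{\min\{\psi(n),\ e^{20d}\,\psi(16/\rho)\}}. \tag{3}$$

**Corollary 1** (Risk bound). *Let the samples be i.i.d. with an atomless input law, and put $\bar A=\mathbb E A$. Let $\mathcal R$ be the expected squared error of the area predictor at a fresh input, given $n-1$ labeled samples. Then*
$$\mathbb E\operatorname{Var}(Y\mid X)\le\mathcal R\lesssim\sqrt{\psi(n)\bar A}+\psi(n)\,d/n.$$
*If $\bar A>0$, the first term may be replaced by $e^{10d}\sqrt{\psi(16/\bar A)\bar A}$.*

Applied to an underselected subspace, this gives a finite-sample floor in terms of the *average* omitted variance. It allows noise and requires no density or continuity.

**Proposition 2** (Grid certificate). *If the grid predictor has leave-one-out error $\rho\ge64/G$, then*
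$$A_G+\frac dn\ \gtrsim\ \frac\rho G\,n^{-56/\sqrt{\rho G}}.$$
*In particular, for i.i.d. data with atomless inputs, Bayes risk at least $1/32$, and $G\ge4096$, we have $\mathbb EA_G+d/n\gtrsim G^{-1}n^{-448/\sqrt G}$.*

## 4 Extremal Systems

All our examples use one construction, detailed in Appendix B. Samples with coin-flip responses sit at the leaves of trees. Each internal node holds a tight cluster of samples with response zero, and the clusters grow rapidly toward the root. Whenever the bandwidth becomes large enough to compare two leaves, a larger cluster has already taken the kernel weight. A leaf is visible only while it merges with its parent, and different trees merge at different bandwidths.

**Proposition 3** (Sharpness). *There is an absolute $c>0$ for which the following hold, with responses in $\{0,1\}$.*

*(a) For large $n$ and $n^{-1/4}\le\rho\le1/16$, some distribution with an input density in dimension $O(\log n)$ has Bayes risk $\rho$ and $\mathbb EA\lesssim\rho^2/\psi(n)$. With probability $1-O(1/n)$, its learning curve is $O(\rho/\psi(n))$ at every complexity in $[n^{-1/2},1]$.*

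*(b) For fixed $G\ge4$ and large $n$, some distribution with an input density in dimension $O(\log n)$ has Bayes risk at least $1/32$ and $\mathbb E\max_g\hat I(u_g)\le n^{-c/\sqrt G}$.*

*(c) For large $n$, there are a fixed design on the line and random responses such that every predictor has expected leave-one-out error at least $\rho$, while always $A\lesssim\rho^2/\psi(16/\rho)$. Here $\rho=n^{-1+o(1)}$ and $\rho n/\psi(n)\to\infty$.*

*(d) For large $d$, there are a fixed design in $\mathbb R^d$ with $n\ge e^{21d}$ and random responses such that every predictor has expected leave-one-out error at least $1/16$, while always $A\le e^{-cd}$.*

Parts (a) and (c) match the two branches of Eq. 3 up to constant factors. Part (d) shows that $e^{20d}$ cannot be replaced by $e^{o(d)}$. In all three, the term $\rho d/n$ is negligible. Part (a) also shows that, at constant risk, no other average over complexities in $[n^{-1/2},1]$ has a worst-case floor of larger order than the area.

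Part (b) matches the exponent in Proposition 2 up to a constant factor. With $G=200$, it covers the default grid of Anonymous (2027).

## 5 Discussion

A small AULC does imply learnability. Consider Bayes risk at least $1/32$ and dimensions $d\le\sqrt n$. The smallest possible expected area has order $\log\log n/\log^2n$. The two logarithms have separate origins: a sample can stay hidden for about $\log n/\log\log n$ units of scale, and the window in which it is visible can be as short as $1/\log n$.

The results also explain what integration contributes. Anonymous (2027) observes that one complexity level can suffice asymptotically for a fixed regular distribution. Uniformly over distributions, a fixed uniform grid can give unlearnable data a polynomially small score, whereas the full area cannot.

The examples are worst cases. They depend on $n$ and have very large constants, so they do not predict failure at practical sample sizes. Corollary 1 concerns a subspace fixed in advance, and does not account for a data-driven search over subspaces.

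## A Theoretical Analysis of the Certificate

Fix weights $v_k\in[0,1]$ with mean $\rho>0$. The *weight* of an index set $S$ is $n^{-1}\sum_{k\in S}v_k$. Define the visible weight at scale $u$ by
$$F(u)=\frac1n\sum_kv_k\min\{L_{kk}(u),1\}.$$
We bound integrals of $F$ from above when the $v_k$ are prediction errors, and from below for arbitrary weights.

### A.1 From Variation to Prediction

**Lemma 1** (Visible errors). *Let $v_k=(Y_k-\hat Y_k)^2$, with $\hat Y_k$ defined using $\pi$. For every measure $\nu\le\pi$,*
$$\int F\,d\nu\le8\int\hat I\,d\pi+\frac{4d}n\,\nu(\mathbb R).$$

*Proof.* The matrix $L$ is a graph Laplacian with edge weights $\sum_lW_{li}W_{lj}$. Hence $L\preceq2D$, where $D=\operatorname{diag}(L)$, and
$$L_{kk}=\sum_lW_{lk}(1-W_{lk})>0. \tag{4}$$
Let $\mathbf X$ be the design matrix and $\Pi$ the orthogonal projection onto the column space of $L^{1/2}\mathbf X$. Then $M=L^{1/2}(I-\Pi)L^{1/2}$. Thus $0\preceq M\preceq L$, and $L-M$ has rank at most $d$.

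The matrix $D^{-1/2}(L-M)D^{-1/2}$ is positive semidefinite, with norm at most $2$ and therefore trace at most $2d$. So at each scale, at most $4d$ indices have $u\notin\mathcal U_k$. They contribute at most $4d/n$ to $F(u)$.

Also $\|M^{1/2}D^{-1}M^{1/2}\|=\|D^{-1/2}MD^{-1/2}\|\le2$, which gives
$$\sum_k(MY)_k^2/L_{kk}\le2Y^TMY=2n\hat I. \tag{5}$$
If $\pi(\mathcal U_k)>0$, the minimizer in Eq. 2 is
$$Y_k-\frac{\int_{\mathcal U_k}(MY)_k\,d\pi}{\int_{\mathcal U_k}M_{kk}\,d\pi}.$$
Projection onto $[0,1]$ cannot increase its error. By Cauchy–Schwarz,
$$v_k\int_{\mathcal U_k}L_{kk}\,d\pi\le2v_k\int_{\mathcal U_k}M_{kk}\,d\pi\le2\int_{\mathcal U_k}\frac{(MY)_k^2}{M_{kk}}\,d\pi\le4\int\frac{(MY)_k^2}{L_{kk}}\,d\pi.$$
This is trivial if $\pi(\mathcal U_k)=0$. Sum over $k$ and apply Eq. 5. □

### A.2 Hiding Requires Growth

**Lemma 2** (Visibility). *If $Z_k(u)\ge2$, then*
$$L_{kk}(u)\ge\frac12\max\left\{\frac1{Z_k(u)},\ \Big(\frac{Z_k(u)}{Z_k(u+2)}\Big)^2\right\}. \tag{6}$$
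*If $2\le Z_k(U)\le4$ and $Z_k(U+1)\le B$, then*
$$L_{kk}(U+s)\ge B^{-2s}/8\qquad(0\le s\le1). \tag{7}$$

*Proof.* We have $W_{kk}\le1/2$. For $l\ne k$, the inequality $W_{lk}\le W_{ll}$ gives $W_{lk}\le1/2$. By Eq. 4, $L_{kk}\ge\frac12\sum_lW_{lk}$. The term $l=k$ gives the first bound.

For the second, Cauchy–Schwarz gives
$$\sum_lW_{lk}=\sum_l\frac{K_{kl}}{Z_l}\ge\frac{Z_k^2}{\sum_{l,j}K_{kl}K_{lj}}.$$
Since $\|X_k-X_j\|^2\le2\|X_k-X_l\|^2+2\|X_l-X_j\|^2$, we have $K_{kl}K_{lj}\le(K_{kl}K_{kj})^{1/3}$. The denominator is therefore at most $Z_k(u+\log3)^2$, proving Eq. 6.

Finally, $\log Z_k$ is convex in $e^{-u}$. With $\gamma=(1-e^{-s})/(1-e^{-1})\le2s$, this yields
$$Z_k(U+s)\le Z_k(U)^{1-\gamma}Z_k(U+1)^\gamma\le4B^{2s}.$$
Eq. 7 follows from Eq. 6. □

### A.3 Visibility along the Complexity Axis

For $\theta\in[1/4,1/2]$, let $U_k(\theta)$ be the scale at which $1/Z_k=\theta$. Give the pairs $(k,\theta)$ the measure $(v_k/n)\,d\theta$, and let $\nu$ be its image under $U$. Then $\nu$ is atomless and has mass $\rho/4$. Also $\nu\le\mu$, because $\mu$ is the image of $n^{-1}d\theta$ over the full range $\theta\in(1/n,1)$.

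Let $u_0$ be a median of $\nu$. Call $k$ *early* if $Z_k(u_0)\ge2$. Every pair with $U_k(\theta)\le u_0$ has an early index, so the early indices have weight at least $\rho/2$.

Put $q_k=v_k/(n\rho)$ and $z(u)=\sum_kq_k\log Z_k(u)$. Given $\Lambda>1$, call an interval $[a,a+1)$, $a\in\mathbb Z$, *steep* if
$$z(a+3)-z(a)>\tfrac14\log\Lambda.$$
Since $z$ increases from $0$ to $\log n$,
$$\#\{\text{steep intervals}\}\le12\log n/\log\Lambda. \tag{8}$$
If $[a,a+1)$ is not steep, Markov's inequality shows that the indices with $Z_k(a+3)>\Lambda Z_k(a)$ have weight at most $\rho/4$. Applying Eq. 6 to the remaining early indices gives
$$F(u)\ge\frac{\rho}{8\Lambda^2}\quad\text{for every }u\ge u_0\text{ outside the steep intervals}. \tag{9}$$

**Lemma 3** (Integrated visibility). *Let $B\ge e$, and suppose there are at most $R$ steep intervals. Suppose the pairs for which $U_k(\theta)$ lies in a steep interval and $Z_k(U_k(\theta)+1)>B$ have measure at most $\rho/32$. Then*
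$$\int F\,d\nu\gtrsim\frac{\rho^2}{\Lambda^2+R\log B}.$$

*Proof.* We have $\nu([u_0,\infty))=\rho/8$. If at least half of this mass lies outside the steep intervals, Eq. 9 proves the claim.

Otherwise the steep intervals carry mass at least $\rho/16$. Keep the pairs that land in them and satisfy $Z_k(U_k(\theta)+1)\le B$. Their image $\nu'\le\nu$ has mass at least $\rho/32$.

Cut each steep interval into $T=\lceil2\log B\rceil$ equal windows. Suppose a retained pair and a scale $u\ge U_k(\theta)$ lie in the same window $w$. Then Eq. 7 gives $L_{kk}(u)\ge1/(8e)$. Each index carries pair measure $v_k/(4n)$, so
$$F(u)\ge\frac1{2e}\,\nu'\big(w\cap(-\infty,u]\big)\qquad(u\in w).$$
Integrating against the atomless measure $\nu'$ and using Cauchy–Schwarz,
$$\int F\,d\nu\ge\frac1{4e}\sum_w\nu'(w)^2\ge\frac{(\rho/32)^2}{4eRT}.\qquad\square$$

Thus the weighted samples themselves move the complexity. If they do so outside the steep intervals, the early samples are visible. If they do so inside, many of them must merge at nearly the same scale, and these are visible together.

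### A.4 Growth in Fixed Dimension

**Lemma 4** (Entropy bound). *There is a nonincreasing function $\mathcal D:\mathbb R\to[0,\log(1/\rho)]$ such that, for every $a$,*
$$z(a+3)-z(a)\le\tfrac52d+\mathcal D(a-1)-\mathcal D(a+3).$$

*Proof.* Let $\phi_u$ be the density of $\xi\sim N(0,e^uI/2)$. Define
$$f_u=\sum_kq_k\phi_u(\cdot-X_k),\qquad\bar f_u=\frac1n\sum_k\phi_u(\cdot-X_k),\qquad\mathcal D(u)=\mathrm{KL}(f_u\|\bar f_u).$$
Since $f_u\le\bar f_u/\rho$, we have $0\le\mathcal D\le\log(1/\rho)$. Increasing $u$ adds independent Gaussian noise. Hence $\mathcal D$ is nonincreasing and the differential entropy $\operatorname{Ent}(f_u)$ is nondecreasing.

Put $Z(x;u)=\sum_j\exp(-e^{-u}\|x-X_j\|^2)=n(\pi e^u)^{d/2}\bar f_u(x)$, where $\pi$ is the usual constant. Then
$$\tilde z(u):=\sum_kq_k\mathbb E\log Z(X_k+\xi;u)=\log n+\tfrac d2\log(\pi e^u)-\mathcal D(u)-\operatorname{Ent}(f_u).$$
Consequently,
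$$\tilde z(a+3)-\tilde z(a-1)\le2d+\mathcal D(a-1)-\mathcal D(a+3).$$
The function $\xi\mapsto\log Z(X_k+\xi;u)+e^{-u}\|\xi\|^2$ is convex, so Jensen's inequality gives $\tilde z(u)\ge z(u)-d/2$. Also
$$\mathbb EZ(X_k+\xi;u)=2^{-d/2}Z_k(u+\log2),$$
so concavity of the logarithm gives $\tilde z(u)\le z(u+1)$. These three inequalities prove the claim. □

### A.5 The Area Certificate

*Proof of Proposition 1.* Take $v_k=(Y_k-\hat Y_k)^2$. By Lemma 1,
$$\int F\,d\nu\le8A+\rho d/n.$$
We apply Lemma 3 twice.

First take $\Lambda=\sqrt{\log n}$ and $B=n$. There are no exceptional pairs, and Eq. 8 allows $R=24\log n/\log\log n$. Hence $\Lambda^2+R\log B\lesssim\psi(n)$.

Next put $\ell=\log(16/\rho)$ and $\Lambda=e^{10d}\sqrt\ell$. By Lemma 4, every steep interval satisfies
$$\mathcal D(a-1)-\mathcal D(a+3)>\tfrac18\log\ell.$$
These differences sum to at most $4\ell$, so we may take $R=32\ell/\log\ell$.

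If $U_k(\theta)\in[a,a+1)$ and $Z_k(U_k(\theta)+1)>B$, then $k$ belongs to
$$S_a=\{k:Z_k(a+3)/Z_k(a)>B/4\}.$$
If $S_a$ is nonempty, apply Lemma 4 with the indicator of $S_a$ as the weights. This gives
$$\log(B/4)\le\tfrac52d+\log(n/|S_a|).$$
The exceptional pairs therefore have total measure at most $Re^{5d/2}/B$. Choose $B=32Re^{5d/2}/\rho$. Then $\log B\lesssim\ell+d$, and $\Lambda^2+R\log B\lesssim e^{20d}\psi(16/\rho)$. □

*Proof of Corollary 1.* The inputs are almost surely distinct. The construction, including any standardization of the $n$ inputs, commutes with permutations of the samples. Hence $\mathcal R=\mathbb E\rho$, and this is at least the Bayes risk.

Let $\Psi$ be the minimum in Eq. 3. Solving that inequality gives
$$\rho\lesssim\sqrt{\Psi A}+\psi(n)d/n.$$
The first claim follows from $\Psi\le\psi(n)$ and Jensen's inequality. For the second, either $\rho\le\bar A$ or $\Psi\le e^{20d}\psi(16/\bar A)$. Take expectations and use $\bar A\le\sqrt{\bar A}$. □

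### A.6 The Grid Certificate

*Proof of Proposition 2.* Let $v_k$ be the errors of the grid predictor, and put $s=28/\sqrt{\rho G}$. Apply Lemma 1 with both measures equal to $G^{-1}\sum_g\delta_{u_g}$. It then suffices to show
$$\sum_gF(u_g)\ge\rho\,n^{-2s}/32. \tag{10}$$

Use $\nu$ and $u_0$ from Section A.3. The grid scales cut $[u_0,\infty)$ into pieces of $\nu$-mass at most $1/G$. Since $\rho/8>1/G$, some grid scale lies in $[u_0,\infty)$. There Eq. 6 gives $F\ge\rho/(4n)$, which proves Eq. 10 if $s>1$.

Suppose $s\le1$, and take $\Lambda=n^s$. By Eq. 8 there are at most $R=12/s$ steep intervals. If a grid scale in $[u_0,\infty)$ lies outside them, Eq. 9 proves Eq. 10.

Otherwise consider the pieces between consecutive grid scales that are longer than $s$. At most $R/s$ have both ends in one steep interval, and at most $R$ have their ends in different ones. Discard these, together with the first and last pieces. The discarded mass is at most
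$$\frac{2R}{sG}+\frac2G\le\frac{24\rho}{784}+\frac\rho{32}\le\frac\rho{16}.$$
Mass at least $\rho/16$ remains. So indices of total weight at least $\rho/4$ have a grid scale in $[U_k(\theta),U_k(\theta)+s]$ for some $\theta$. At that scale, Eq. 7 with $B=n$ gives $L_{kk}\ge n^{-2s}/8$. This proves Eq. 10.

For the last claim, $\mathbb E\rho\ge1/32$ and $\rho\le1$ imply $\mathbb P(\rho\ge1/64)\ge1/64$. □

## B Generation of the Extremal Systems

In this appendix we write quantities as functions of $t=e^{-u}$. The complexity increases with $t$.

### B.1 Shielded Forests

Fix integers $J\ge2$ and $N\ge1$, and reals $\lambda\ge1$ and $m,\Delta,p>0$. Put $b=\lceil e^{20000\lambda}\rceil$, and assume
$$m\ge\max\{b,16J^2,N^2\},\qquad\Delta\log m\ge\tfrac12,\qquad N\Delta\le J. \tag{11}$$
Set
$$r_i=100^{i-1},\qquad m_i=mb^{i-1},\qquad t_*=\lambda/r_J^2,\qquad t^*=10\log n.$$

A *tree* has its root at level $J$ and its leaves at level $0$. Nodes of positive level are *hubs*. The children of a level-$i$ hub lie at distance $r_i$ from it, in unit directions with pairwise inner products at most $1/10$. Random sign vectors and Hoeffding's inequality provide $Q$ such directions whenever $d\ge400\log Q$.

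Take $N$ trees, and dilate tree $g\in\{0,\dots,N-1\}$ by $e^{g\Delta/2}$. Add one extra node, the *ballast*. A set of $n$ distinct inputs is *admissible* if:

- every input is assigned to a node within distance $1/n$ of it;
- each leaf holds at most one input, and each tree has at most $2pn/N$ occupied leaves;
- each level-$i$ hub holds between $m_i/2$ and $2m_i$ inputs, and its whole subtree holds at most $4Jm_i$.

Place the trees and the ballast so far apart that $K\le n^{-5}$ between inputs in different ones whenever $t\ge t_*$. Admissibility forces $n\ge b^J/2$, so $n$ is very large and $e^J\le n^{1/4}$.

Responses are independent fair bits at leaves and zero elsewhere. Take $\beta=0$. The variance of $Y$ under row $x$ of $W$ is at most the weight that the row gives to leaves, and also at most $1-W_{xx}$. Therefore, for every outcome of the bits,
$$n\hat I\le\sum_{y\text{ at a leaf}}\Big(\min\{W_{yy},1-W_{yy}\}+\sum_{x\ne y}W_{xy}\Big). \tag{12}$$

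To accommodate z-standardization, we always place inputs within $1/(2n)$ of their nodes, and put the ballast at $T(1,\dots,1)$. When the ballast is nonempty, the ratios of the coordinate standard deviations tend to one uniformly as $T\to\infty$. Up to a translation and a common dilation, which preserve the learning curve, standardization is then a diagonal map arbitrarily close to the identity. For large $T$ it preserves admissibility, with the ballast node moved accordingly.

### B.2 The Learning Curve of a Forest

Let $H$ be the number of hubs, and $H'$ the number of hubs of level at least $\lceil J/2\rceil$. Note that $H'\le H\le2n/m$.

**Lemma 5** (Shielding). *Suppose the inputs are admissible.*

*(i) For $t\ge t^*$, $\hat I\le2n^{-4}$.*

*(ii) For $t_*\le t\le t^*$, put $\tau_g=te^{g\Delta}$. Every leaf input $y$ of tree $g$ satisfies*
$$\sum_{x\ne y}W_{xy}\lesssim Je^{-\lambda/2},\qquad\big|W_{yy}-\mathbf 1\{\tau_g\ge\log m\}\big|\le6e^{-|\tau_g-\log m|}+n^{-4}.$$
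*Consequently $\hat I\lesssim p\,(1/N+Je^{-\lambda/2})$.*

*(iii) $C(t^*)\lesssim p+H/n$ and $C(t_*)\lesssim Je^{2\lambda}H'/n$.*

*Proof.* Undo the dilation of the tree under consideration. Its kernel becomes $\exp(-\tau\|\cdot\|^2)$ with $\tau=\tau_g$. Every input strictly below a level-$i$ hub lies within $r_i/99+1/n\le0.011r_i$ of the child from which it descends. Thus, for $x$ in the hub's subtree and $x'$ held by the hub,
$$\|x-x'\|^2\le1.03\,r_i^2. \tag{13}$$

Let $a_1,\dots,a_J$ be the ancestors of a leaf input $y$. For another input $x$ of the tree, let $i(x)$ be the least $i$ such that $x$ is in the subtree of $a_i$. With $i=i(x)$, there are two cases:

- $x$ is held by $a_i$, and $\|x-y\|^2\ge0.97r_i^2$;
- $x$ descends from a different child than $y$, and $\|x-y\|^2\ge(\sqrt{1.8}-0.022)^2r_i^2\ge1.7r_i^2$.

In both cases, for every $x'$ held by $a_i$,
$$\|x-y\|^2\ge\max\{0.9\,r_i^2,\ \|x-x'\|^2+r_i^2/2\}. \tag{14}$$

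*(i)* For $t\ge t^*$, Eq. 14 and the separation of the trees give $K_{xy}\le n^{-5}$ for all $x\ne y$. Apply Eq. 12.

*(ii) Column sums.* Suppose $i(x)=i$ and $\tau r_i^2\ge\lambda$. Comparing $y$ with the inputs held by $a_i$, Eq. 14 gives
$$W_{xy}\le(2/m_i)\,e^{-\tau r_i^2/2}.$$
There are at most $4Jm_i$ such inputs at each level. Together these levels contribute $O(Je^{-\lambda/2})$.

If other levels remain, let $j$ be the largest one with $\tau r_j^2<\lambda$. Since $\tau\ge t_*$, we have $j<J$. By Eq. 13, every $x$ in the subtree of $a_j$ has $Z_x\ge\frac12m_{j+1}e^{-10300\lambda}$. These inputs contribute at most $8Je^{10300\lambda}/b\le8Je^{-\lambda}$. Inputs outside the tree contribute at most $n^{-4}\le e^{-\lambda}$.

*Self-weights.* We have $\tau\le t^*e^J\le\sqrt n$. Hence $K_{xy}\in[e^{-\tau}/2,\,2e^{-\tau}]$ for $x$ held by $a_1$. This gives $W_{yy}\le4e^\tau/m$, which suffices when $\tau<\log m$.

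Suppose $\tau\ge\log m$. The hub $a_1$ contributes at most $4me^{-\tau}$ to $Z_y$. Sibling leaves contribute at most $4Jme^{-1.5\tau}\le me^{-\tau}$. Inputs with $i(x)=i\ge2$ contribute at most
$$4Jmb^{i-1}e^{-(1+2i)\tau}\le me^{-\tau}m^{-i}.$$
Therefore $1-W_{yy}\le Z_y-1\le6me^{-\tau}+n^{-4}$.

*Variation.* The values $\tau_g\ge\frac12\log m$ are spaced by at least $\frac12\Delta\log m\ge\frac14$. The other values contribute at most $Nm^{-1/2}\le1$ to $\sum_ge^{-|\tau_g-\log m|}$. This sum is therefore $O(1)$, and Eq. 12 gives the bound on $\hat I$.

*(iii)* For $t\le t^*$, two inputs at the same node have $K\ge1/2$. The self-weights at any node thus sum to at most $2$, which bounds $C(t^*)$.

At $t=t_*$, with $j=\lceil J/2\rceil$, we have
$$\tau_gr_j^2\le\lambda e^J10^{-4\lfloor J/2\rfloor}\le\lambda.$$
By Eq. 13, the self-weights in the subtree of a level-$j$ hub sum to at most $8Je^{2\lambda}$. Each higher hub, and the ballast, adds at most $2$. □

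Splitting the area at $C(t_*)$ and $C(t^*)$ now gives
$$A\lesssim n^{-4}+\Big(p+\frac Hn\Big)\,p\,\Big(\frac1N+Je^{-\lambda/2}\Big)+\frac{Je^{2\lambda}H'}n\,\sup_t\hat I. \tag{15}$$

### B.3 Random Designs

*Proof of Proposition 3(a) and (b).* Give each level-1 hub $n^3$ leaves, and each higher hub $b$ children. In both parameter choices below, $\lambda J\le10^{-6}\log n$, so $b^J\le n^{0.03}$. Dimension $d=\lceil1200\log n\rceil$ therefore suffices.

Assign total probability $p$ to the leaves, $p/J$ to each level of hubs, and $1-2p$ to the ballast. Divide each share equally among its nodes, and spread it uniformly over balls of radius $1/(2n)$. The Bayes risk is $p/4$.

Put $m=np/(JNb^{J-1})$. A level-$i$ hub has expected count $m_i$, and its subtree has expected count at most $2Jm_i$. Both choices below satisfy Eq. 11 and $m\ge n^{2/3}$ for large $n$.

Two inputs share a leaf with probability at most $1/n$. By Chernoff bounds, with probability $1-O(1/n)$ the sample is admissible, the ballast is nonempty, and every tree has $pn/N+O(n^{2/3})$ occupied leaves. On this event $H\le2n^{1/3}$, and Lemma 5(iii) gives $C(t_*)\le n^{-0.6}$. Since $\hat I\le1$, the complementary event adds $O(1/n)$ to expectations.

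*(a)* Take $p=4\rho$ and
$$\lambda=8\log\log n,\qquad J=\Big\lfloor\frac{10^{-6}\log n}{\lambda}\Big\rfloor,\qquad\Delta=\frac1{\log n},\qquad N=\lfloor J\log n\rfloor. \tag{16}$$
Then $N\asymp\psi(n)$ and $Je^{-\lambda/2}\le1/N$. Lemma 5 bounds the curve by $O(\rho/\psi(n))$ above complexity $n^{-0.6}$. Eq. 15 gives
$$\mathbb EA\lesssim\rho^2/\psi(n)+n^{-0.6}\lesssim\rho^2/\psi(n).$$

*(b)* Take
$$N=\lfloor G/4\rfloor,\qquad p=N/G,\qquad J=\lceil\sqrt G\rceil,\qquad\Delta=G^{-1/2},\qquad\lambda=10^{-6}\log n/J.$$
Then $1/8\le p\le1/4$, and the leaves of each tree have probability exactly $1/G$. No grid level has $t<t_*$, and Lemma 5(i) covers $t\ge t^*$.

Consider a grid level with $t_*\le t\le t^*$, and put $\eta=m^{-\Delta/4}$, so that $\eta\ge n^{-1/8}$. By the spacing of the $\tau_g$, at most one tree has $|\tau_g-\log m|<\frac14\Delta\log m$. In each other tree, the leaf self-weights are all within $O(\eta)$ of $0$ or all within $O(\eta)$ of $1$.

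If the exceptional tree exists, let $\bar w$ be its mean leaf self-weight. Hubs and ballast contribute $O(n^{-2/3})$ to $C$, so
$$GC=\text{an integer}+\bar w+O(G\eta).$$
Since $GC$ is an integer, $\min\{\bar w,1-\bar w\}\lesssim G\eta$. By concavity, the same bound holds for the mean of $\min\{W_{yy},1-W_{yy}\}$ over that tree's $O(n/G)$ occupied leaves. Eq. 12 now gives
$$\hat I\lesssim\eta+Je^{-\lambda/2}.$$
For large $n$, it follows that $\mathbb E\max_g\hat I(u_g)\le n^{-10^{-7}/\sqrt G}$. □

### B.4 Fixed Designs

*Proof of Proposition 3(c) and (d).* Occupy every leaf, and place exactly $m_i$ inputs at each level-$i$ hub. Let $p$ be the fraction of inputs at leaves. Each leaf response is a fair bit independent of the other responses. Every predictor therefore has expected leave-one-out error at least $\rho=p/4$.

*(c)* Use Eq. 16 and $m=\lceil\sqrt n\rceil$. Give every hub two children, in directions $\pm1$. A level-$i$ subtree holds at most $3m_i$ inputs, so the trees hold at most $n^{0.6}$ in total. Put the rest in the ballast. The design is admissible, with
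$$pn=N2^J,\qquad H\le pn,\qquad H'\le2^{1-J/2}pn.$$

On the line, every column sum of $W$ is $O(1)$, by the covering argument of Devroye & Wagner (1980). Indeed, cut the line into intervals of length $t^{-1/2}$. If an interval contains $n'$ inputs, each of them has $Z_x\ge n'/e$. An interval at distance at least $jt^{-1/2}$ from $y$ thus contributes at most $e^{1-j^2}$ to column $y$.

Eq. 12 now gives $\sup_t\hat I\lesssim p$, and Eq. 15 yields
$$A\lesssim n^{-4}+p^2/N+p^2Je^{2\lambda}2^{-J/2}\lesssim\rho^2/\psi(n).$$
The last step holds because $2^J$ exceeds every power of $\log n$. This also gives $\rho n/\psi(n)\to\infty$. Finally $2^J=n^{o(1)}$, so $\rho=n^{-1+o(1)}$ and $\psi(16/\rho)\asymp\psi(n)$.

*(d)* Take $\lambda=10^{-8}d$, $N=J=\lceil e^{\lambda/4}\rceil$, $\Delta=1$ and $m=b$. Give each level-1 hub $Jb$ leaves, and each higher hub $b$ children. For large $d$, Eq. 11 holds and $d\ge400\log(Jb)$.

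A level-$i$ subtree holds $(J+i)m_i$ inputs, so the leaves hold half of each tree. Give the ballast as many inputs as all the trees together. Then the design is admissible, $p=1/4$, and $n\ge b^J\ge e^{21d}$. Using $H'\le H\le2n/b$, Eq. 15 gives
$$A\lesssim n^{-4}+1/J+Je^{-\lambda/2}+Je^{2\lambda}/b\lesssim e^{-\lambda/4}.\qquad\square$$
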